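\documentclass[12pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in]}{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\bf A short proof of the complexity bound for\\ Dirichlet process slice samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each iteration, a slice sampler for a Dirichlet process (DP) model generates a random number of empty components. Franzolini and Gaffi proved that, with $n$ observations, this overhead is $O_{\PP}(\log n)$ uniformly over the current partition. We give a much shorter proof of their theorem, with smaller constants for every value of the concentration parameter. The proof consists of one union bound, the inequality $\min(1,x)\le\sqrt{x}$, and the evaluation of the resulting square-root moment. It needs no comparison between partitions, no Poisson representation and no concentration inequality. The same computation shows that $n$ can be replaced by the number of occupied clusters, and a separate lower bound shows that this is the right order.
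\end{abstract}

\section{Introduction}\label{sec:intro}

The Dirichlet process \citep{ferguson} is the standard prior for data that fall into an unknown number of latent groups. Its realizations have infinitely many atoms, so a Markov chain Monte Carlo algorithm must reduce them to a finite object. Marginal samplers do so by integration \citep{neal}, and blocked Gibbs samplers by a fixed truncation, which changes the target \citep{ij}. Slice samplers \citep{walker,kalli,ge} keep the exact target and let auxiliary uniform variables decide how many atoms are needed. The price is that the number $K_n$ of components used in one iteration has no deterministic bound.

\citet{mt} showed that the number of stick-breaking steps needed to bring the leftover mass below a fixed level has a shifted Poisson law. \citet{canale} used this law to study a data-free lower bound on the number of weights drawn by the sampler of \citet{walker}. The closest work to ours is \citet{fg}, on the sampler of \citet{ge}. Their main result, Theorem~3.3, states that if the current partition has $H_n$ clusters, then $K_n-H_n\le C_\delta\log n$ with probability at least $1-\delta$. The constant $C_\delta$ is affine in $\log(1/\delta)$ and depends on neither $n$ nor the partition.

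Their proof is the only one we know of. It places a deterministic threshold between the leftover mass and the smallest slice variable, and treats the two separately. For the slice variable, it proves a stochastic ordering under the merging of clusters, deduces that the singleton partition is extremal, and applies a union bound to that partition. For the leftover mass, it introduces two auxiliary stopping times, identifies a Poisson law and applies a Bernstein inequality. A further lemma tunes the threshold so that both estimates hold at once.

In this work, we compare the leftover mass with the slice variables directly. Of the steps above, only the union bound remains. After taking a square root of each of its terms, the expectation factorizes and can be computed for an arbitrary partition. This proves the theorem, and gives the stronger bound
\[
K_n-H_n\le 1+(2\alpha+1)\log\frac{(1+\alpha)H_n}{\delta}
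\qquad\text{with probability at least }1-\delta,
\]
where $\alpha$ is the concentration parameter. The tools are classical. Raising a union bound to a fractional power is familiar from information theory \citep{gallager}, and moments of the leftover mass underlie the truncation bounds of \citet{ij}. The formulation of the problem and the union bound over slice variables are taken from \citet{fg}, but none of their results is used.

\section{Preliminaries on the posterior slice sampler}\label{sec:prelim}

We keep the setting and notation of \citet{fg}, with $[n]=\{1,\dots,n\}$.

\begin{definition}[DP--based model]\label{def:model}
Fix $\alpha>0$ and a non-atomic probability measure $P_0$. In a DP--based model, $G\sim\mathrm{DP}(\alpha,P_0)$, the latent variables $z_1,\dots,z_n$ are independent draws from $G$, and the data follow an arbitrary likelihood that depends on $G$ only through $z_1,\dots,z_n$.
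\end{definition}

Ties among the $z_i$ determine a partition $\rho_n$ of $[n]$. We number its clusters $1,\dots,H_n$, write $n_h\ge1$ for the size of cluster $h$, and let $c_i$ be the cluster containing $i$. The sampler of \citet{ge}, which is Algorithm~2 in \citet{fg}, combines the posterior representation of \citet{pitman} with the stick-breaking construction of \citet{sethuraman}. Algorithm~\ref{alg:slice} describes one iteration.

\begin{algorithm}[htb]
\caption{One iteration of the posterior slice sampler, started from $\rho_n$}\label{alg:slice}
\begin{algorithmic}[1]
\STATE Draw $(\pi_1,\dots,\pi_{H_n},\pi^\star)\sim\mathrm{Dirichlet}(n_1,\dots,n_{H_n},\alpha)$.
\STATE Draw $u_i\sim\mathrm{Uniform}(0,\pi_{c_i})$ independently for $i\in[n]$, and put $u_{\min}=\min_i u_i$.
\STATE Put $R_0=\pi^\star$ and $m=0$. While $R_m\ge u_{\min}$: increase $m$ by one, draw $V_m\sim\mathrm{Beta}(1,\alpha)$, and put $\pi_{H_n+m}=V_mR_{m-1}$ and $R_m=(1-V_m)R_{m-1}$. On exit, put $K_n=H_n+m$.
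\STATE Update the $H_n$ occupied atoms from their full conditionals, and draw the $K_n-H_n$ new atoms from $P_0$.
\STATE Reallocate each $i$ within $\{k\le K_n:\pi_k>u_i\}$, with probabilities proportional to the likelihood.
\end{algorithmic}
\end{algorithm}

Only steps 1--3 affect $K_n$, and they depend on the data and on earlier iterations only through $\rho_n$. We may regard the whole i.i.d.\ sequence $(V_j)_{j\ge1}$ as drawn in advance, independently of steps 1 and 2. The mass left after $m$ new components and the truncation level are then
\begin{equation}\label{eq:K}
R_m=\sum_{k>H_n+m}\pi_k=\pi^\star\prod_{j=1}^m(1-V_j),
\qquad
K_n=H_n+\min\{m\ge0:R_m<u_{\min}\}.
\end{equation}
This is the truncation level in equation~(3) of \citet{fg}. We call $K_n-H_n$ the \emph{overhead}.

\section{High-probability bounds for the slice overhead}\label{sec:hpb}

The overhead exceeds $m$ exactly when some cluster holds a slice variable that is at most $R_m$. Summing over clusters leads to the following estimate. Proofs are collected in Appendix~\ref{app:proofs}.

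\begin{proposition}[Geometric tail of the overhead]\label{prop:tail}
For every $\alpha>0$, every partition $\rho_n$ and every integer $m\ge0$,
\[
\PP(K_n-H_n>m\mid\rho_n)\le 2\sqrt{\alpha}\,H_n\left(\frac{2\alpha}{2\alpha+1}\right)^m .
\]
\end{proposition}

To see why cluster sizes do not appear, note that a cluster of size $n_h$ has weight about $n_h/(n+\alpha)$ and holds $n_h$ slice variables. The smallest of them is therefore about $1/(n+\alpha)$, whatever $n_h$ is. The leftover mass starts at about $\alpha/(n+\alpha)$, so $n$ cancels from the ratio. A first-moment bound cannot capture this, because $\EE[1/\pi_h\mid\rho_n]=\infty$ when $n_h=1$. The square root removes that divergence.

Solving for $m$ gives the main result. Its second part is the bound of \citet[Theorem~3.3]{fg}.

\begin{theorem}[High-probability bound on the truncation level]\label{thm:main}
For every $\alpha>0$, $\delta\in(0,1)$, $n\ge2$ and every partition $\rho_n$,
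\begin{equation}\label{eq:strong}
\PP\left(K_n-H_n\le 1+(2\alpha+1)\log\frac{(1+\alpha)H_n}{\delta}\;\middle|\;\rho_n\right)\ge1-\delta .
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\PP(K_n-H_n\le C_\delta\log n\mid\rho_n)\ge1-\delta,
\qquad C_\delta=B^{(1)}_\alpha+B^{(2)}_\alpha\log(1/\delta),
\end{equation}
where
\begin{equation}\label{eq:const}
B^{(1)}_\alpha=2\alpha+1+\frac{1+(2\alpha+1)\log(1+\alpha)}{\log2},
\qquad
B^{(2)}_\alpha=\frac{2\alpha+1}{\log2}.
\end{equation}
If $n\ge1+\alpha$, one may take $B^{(1)}_\alpha=4\alpha+4$ instead. In particular, $K_n-H_n=O_{\PP}(\log n)$ and $K_n=O_{\PP}(n)$, uniformly over partitions.
\end{theorem}

The constants obtained in Appendix~A of \citet{fg} are, respectively,
\begin{equation}\label{eq:fgconst}
12\alpha+1+\frac{1+6\alpha\log(1+\alpha)+3\alpha\log(8e)}{\log2}
\qquad\text{and}\qquad
\frac{6\alpha+1}{\log2}.
\end{equation}
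Since $\log(1+\alpha)\le\alpha$, both constants in \eqref{eq:const} are smaller, for every $\alpha>0$. Their Corollaries~3.4 and~3.5, on exponential tails and almost-sure control, are deduced from \eqref{eq:main} alone, so they hold with the new constants. Moreover, in \eqref{eq:strong} the term $\log(1/\delta)$ is no longer multiplied by $\log n$. This makes it cheap to control many iterations at once.

\begin{corollary}[Mean overhead and control of a whole run]\label{cor:run}
For every $n\ge2$ and every partition $\rho_n$,
\[
\EE[K_n-H_n\mid\rho_n]\le 1+(2\alpha+1)\log\bigl(e(1+\alpha)H_n\bigr).
\]
For any data and initial state, with probability at least $1-\delta$, the overhead is at most $1+(2\alpha+1)\log\bigl((1+\alpha)nT/\delta\bigr)$ in all of the first $T$ iterations.
\end{corollary}

We end the section with a lower bound, which plays no part in the proof of Theorem~\ref{thm:main}. \citet[Proposition~3.6]{fg} showed that the order $\log n$ is attained at the singleton partition. In fact, the order $\log H_n$ is attained at every partition with sufficiently many clusters.

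\begin{proposition}[Tightness for arbitrary cluster sizes]\label{prop:tight}
For every partition $\rho_n$ with $\alpha H_n>1$,
\[
\PP\left(K_n-H_n>\frac{\alpha}{8}\log(\alpha H_n)\;\middle|\;\rho_n\right)
\ge\frac34-\left(1+\sqrt{H_n/\alpha}\right)^{-\alpha}.
\]
The right-hand side tends to $3/4$ as $H_n\to\infty$, and it is at least $1/2$ whenever $\alpha\ge9$.
\end{proposition}

This also clarifies the dependence on $\alpha$, which the statement in \citet{fg} summarizes as $B^{(1)}_\alpha,B^{(2)}_\alpha\asymp\alpha$. The summary refers to large $\alpha$, since the constants \eqref{eq:fgconst} always exceed $1$. Theorem~\ref{thm:main} provides constants of exactly this order once $n\ge1+\alpha$. Over the full range $n\ge2$, the first constant has order $\alpha\log\alpha$, in \eqref{eq:fgconst} as well as in \eqref{eq:const}, and no proof can make both constants $O(\alpha)$. Indeed, taking $n=2$ and $\delta=1/4$, Proposition~\ref{prop:tight} shows that any constants valid in \eqref{eq:main} satisfy
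\[
\bigl(B^{(1)}_\alpha+B^{(2)}_\alpha\log4\bigr)\log2>\frac{\alpha}{8}\log\alpha
\qquad\text{for all }\alpha\ge9 .
\]

\section{Comparison with marginal samplers for mixture models}\label{sec:comparison}

Consider a mixture model in which evaluating one observation under one component has constant cost. The reallocation step of Algorithm~\ref{alg:slice} uses at most $nK_n$ such evaluations. A sweep of a marginal sampler based on the Chinese restaurant process (CRP) uses a number of order $nH_n$. For fixed $\alpha$, Corollary~\ref{cor:run} bounds $\EE[K_n\mid\rho_n]$ by a constant multiple of $H_n$. The slice sampler therefore matches the CRP order in every regime of cluster growth. As Table~\ref{tab:cost} shows, this saves a factor $\log n$ over the earlier guarantee when the number of clusters stays bounded. The comparison concerns the cost of one iteration and says nothing about mixing.

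\begin{table}[htb]
\centering
\begin{tabular}{lccc}
\toprule
Cluster growth & CRP & Slice, from \eqref{eq:main} & Slice, from \eqref{eq:strong}\\
\midrule
$H_n=O(n)$ & $O(n^2)$ & $O_{\PP}(n^2)$ & $O_{\PP}(n^2)$\\
$H_n=O(\log n)$ & $O(n\log n)$ & $O_{\PP}(n\log n)$ & $O_{\PP}(n\log n)$\\
$H_n=O(1)$ & $O(n)$ & $O_{\PP}(n\log n)$ & $O_{\PP}(n)$\\
\bottomrule
\end{tabular}
\caption{Likelihood evaluations per iteration, for fixed $\alpha$. The first two columns of bounds appear in Table~1 of \citet{fg}.}
\label{tab:cost}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The complexity bound for DP slice samplers follows from a union bound and a square-root moment. The simplification comes from keeping the leftover mass and the cluster weight together in one ratio. Each cluster then contributes at most the same amount, so there is no worst-case partition to identify and no threshold to tune. The argument uses the prior only through the moments $\EE[\sqrt{R_m/\pi_h}\mid\rho_n]$. It may therefore be useful for other discrete priors for which these moments, or those of a smaller positive order, can be estimated.

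\newpage
\appendix
\section{Proofs}\label{app:proofs}

Unless stated otherwise, probabilities and expectations are conditional on $\rho_n$. We write $H=H_n$. Sections~\ref{app:tail} and~\ref{app:main} form the complete proof of the main theorem.

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

Since $R_m$ decreases in $m$, \eqref{eq:K} gives $\{K_n-H>m\}=\{u_{\min}\le R_m\}$. Given the weights and $(V_j)_{j\ge1}$, the $n_h$ slice variables of cluster $h$ are uniform on $(0,\pi_h)$. The probability that at least one of them lies in $(0,R_m]$ is therefore at most $\min(1,n_hR_m/\pi_h)\le\sqrt{n_hR_m/\pi_h}$. Summing over $h$, taking expectations and using the independence of the $V_j$, we get
\begin{equation}\label{eq:union}
\PP(K_n-H>m)\le\Bigl(\EE\sqrt{1-V_1}\Bigr)^m\sum_{h=1}^H\EE\sqrt{\frac{n_h\pi^\star}{\pi_h}} .
\end{equation}
Here $\EE\sqrt{1-V_1}=\int_0^1\alpha(1-v)^{\alpha-1/2}\,dv=2\alpha/(2\alpha+1)$.

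It remains to bound each summand by $2\sqrt\alpha$. Multiplying the Dirichlet density by $\sqrt{\pi^\star/\pi_h}$ moves the parameters $(n_h,\alpha)$ to $(n_h-\frac12,\alpha+\frac12)$, which are positive and have the same sum. Taking the ratio of normalizing constants,
\[
\EE\sqrt{\frac{n_h\pi^\star}{\pi_h}}
=\frac{\Gamma(\alpha+\frac12)}{\Gamma(\alpha)}\cdot\frac{\sqrt{n_h}\,\Gamma(n_h-\frac12)}{\Gamma(n_h)}
=\frac{\Gamma(\alpha+\frac12)}{\Gamma(\alpha)}\cdot\frac{\sqrt{n_h}\,\Gamma(n_h+\frac12)}{(n_h-\frac12)\,\Gamma(n_h)}
\le\sqrt{\alpha}\,\frac{n_h}{n_h-\frac12}\le2\sqrt{\alpha}.
\]
We used $\Gamma(a+\frac12)/\Gamma(a)\le\sqrt a$, which is $\EE\sqrt X\le\sqrt{\EE X}$ for $X\sim\mathrm{Gamma}(a,1)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $b=2\alpha+1$. Since $2\sqrt\alpha\le1+\alpha$ and $2\alpha/(2\alpha+1)=1-1/b\le e^{-1/b}$, Proposition~\ref{prop:tail} gives
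\[
\PP(K_n-H>m)\le(1+\alpha)He^{-m/b}.
\]
The choice $m=\lceil b\log((1+\alpha)H/\delta)\rceil$ proves \eqref{eq:strong}. As $H\le n$, the threshold in \eqref{eq:strong} is at most
\[
b\log n+\bigl[1+b\log(1+\alpha)+b\log(1/\delta)\bigr].
\]
Multiplying the bracket by $\log n/\log2\ge1$ gives \eqref{eq:main} with the constants \eqref{eq:const}. If $n\ge1+\alpha$, first replace $b\log(1+\alpha)$ by $b\log n$ and move it out of the bracket. The first constant then becomes $2b+1/\log2\le4\alpha+4$. The $O_{\PP}$ statements follow from \eqref{eq:main} and $H\le n$. \qed

\subsection{Proof of Corollary~\ref{cor:run}}

Put $b=2\alpha+1$ and $a=1+b\log((1+\alpha)H)$. By \eqref{eq:strong}, $\PP(K_n-H>a+bt)\le e^{-t}$ for all $t>0$. Integrating over $t$ gives $\EE[K_n-H]\le a+b$, which is the first claim. For the second, apply \eqref{eq:strong} at each iteration with $\delta/T$ in place of $\delta$, and bound $H$ by $n$. Then average over the current partition and add the $T$ failure probabilities. \qed

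\subsection{Proof of Proposition~\ref{prop:tight}}

Put $w=(\alpha H)^{-1/2}<1$, $m=\lfloor\frac{\alpha}{8}\log(\alpha H)\rfloor$ and $W=\prod_{j=1}^m(1-V_j)$. If $K_n-H\le\frac{\alpha}{8}\log(\alpha H)$, then $\pi^\star W<u_{\min}$ by \eqref{eq:K}. Hence either $W<w$ or $u_{\min}>w\pi^\star$. Since $\EE[-\log(1-V_1)]=1/\alpha$, Markov's inequality gives
\begin{equation}\label{eq:low1}
\PP(W<w)\le\frac{m}{\alpha\log(1/w)}\le\frac14 .
\end{equation}

For the second event, take independent variables $\gamma_h\sim\mathrm{Gamma}(n_h,1)$, $\gamma^\star\sim\mathrm{Gamma}(\alpha,1)$ and $U_i\sim\mathrm{Uniform}(0,1)$. With $S=\gamma^\star+\sum_h\gamma_h$, we may write $\pi_h=\gamma_h/S$, $\pi^\star=\gamma^\star/S$ and $u_i=\pi_{c_i}U_i$. The variables $M_h=\gamma_h\min_{i:c_i=h}U_i$ are independent of one another and of $\gamma^\star$. For $r>0$,
\[
\PP(M_h>r)=\int_r^\infty\Bigl(1-\frac rg\Bigr)^{n_h}\frac{g^{n_h-1}e^{-g}}{\Gamma(n_h)}\,dg
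\le\int_r^\infty\frac{(g-r)^{n_h-1}e^{-g}}{\Gamma(n_h)}\,dg=e^{-r}.
\]
Conditioning on $\gamma^\star$, we obtain
\begin{equation}\label{eq:low2}
\PP(u_{\min}>w\pi^\star)=\PP\Bigl(\min_hM_h>w\gamma^\star\Bigr)\le\EE\,e^{-Hw\gamma^\star}=(1+Hw)^{-\alpha}.
\end{equation}
As $Hw=\sqrt{H/\alpha}$, adding \eqref{eq:low1} and \eqref{eq:low2} proves the stated inequality. The limit as $H\to\infty$ is immediate. For $\alpha\ge9$, Bernoulli's inequality gives $(1+\sqrt{H/\alpha})^{\alpha}\ge1+\sqrt{\alpha H}\ge4$, which proves the last claim. \qed

\end{document}
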